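# Information Monotone Scoring Against Arbitrary LLM Use, Without Ground Truth or LLM Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers can replace or blend their own judgment with the output of large language models (LLMs), and peer prediction rewards the resulting correlations as if they were human. Recent defenses require the requester to sample the models that workers use. They cover general strategies only under independence assumptions that fail on real LLMs. We give a mechanism that needs neither the samples nor these assumptions. A paid forger imitates a worker's reports, a paid detective tries to expose the imitation, and the worker is scored by the detective's average success over linearly increasing stakes. We assume that these two auditors can buy the same tools as the workers and that they have low regret.

If a human label costs $c$, workers who spend at most $\kappa$ per question on LLMs can raise their score by at most $4\kappa/c+o(1)$. This holds for all models, prompts, ensembles and blends with the human signal, including coordinated ones. Honest workers receive a positive score unless their answers can be imitated for less than $c$. We prove that the rate $\kappa/c$ is optimal among all mechanisms, and that our mechanism can be tuned to attain the optimal constant. A requester who can run a library of $N$ strategies herself needs no auditors, and achieves error $\epsilon$ with $O(\epsilon^{-3}\log N)$ questions.

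## 1 Introduction

Human labels are used to train and evaluate AI systems, but the workers who supply them increasingly consult those same systems [19]. On subjective tasks there is no ground truth against which to check their answers. Peer prediction [11, 16] addresses the lack of ground truth by scoring the correlation between workers. Its central guarantee is *information monotonicity*: no manipulation of the workers' signals increases the score [9]. The guarantee breaks when workers can coordinate on cheap signals [6], and an LLM is a rich source of such signals.

Zhang, Pang, Zhu and Liu [22] proposed to condition the score on an LLM response drawn by the requester. They prove approximate information monotonicity when this response blocks the correlations of every worker's LLM. They also show that their mechanism needs such a condition, and their experiments reject it, even when requester and workers use the same model. In practice the requester does not know which models and prompts are in use, or how their outputs are combined.

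*Is there a score that rewards human effort and is information monotone against every way of using LLMs, when the requester knows nothing about those LLMs?*

We show that there is, provided the LLMs are available on an open market. The one property of cheap signals that we exploit is that they are cheap. If a worker can produce or improve her reports for a small price, then someone imitating her can do the same for that price. We therefore score **how difficult a worker's reports are to forge**.

Two obstacles arise. First, a game between a forger and a detective with a fixed stake is not information monotone. One extra LLM call can make forgery unprofitable and move the score from $0$ to $1/2$ (Proposition 4.6). The quantity that is monotone is the value of the game adjusted for both players' expenses. Second, the requester cannot observe those expenses. Our key lemma shows that she does not have to. When the stakes increase linearly across questions, the *unadjusted* average outcome approximates the *adjusted* value at the top stake. This remains true when the players merely have low regret.

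Our results are as follows.

1. The mechanism is information monotone against all strategies, up to an error proportional to what the workers spend on LLMs (Theorem 4.3). No condition is placed on how LLMs correlate with each other or with people. The score is also a lower bound, up to the same error, on the fraction of questions on which the worker exerted effort.
2. For homogeneous workers, the honest score is positive in the limit exactly when human answers cannot be imitated at vanishing cost. We give a quantitative bound (Theorem 4.4).
3. In the worst case, no mechanism has a better ratio of manipulation error to honest score, even by a constant factor (Theorem 4.5).
4. For any finite library of strategies that the requester can run, the same guarantees hold with no assumption on the behavior of third parties (Theorem 5.1).

## 2 Related Work

Our mechanism keeps the bonus-minus-penalty form of the correlated agreement (CA) mechanism [3, 16]. Gao, Wright and Leyton-Brown [6] showed that no detail-free mechanism based on the workers' reports alone can make truth-telling the best equilibrium in the presence of cheap signals. Their argument exchanges the roles of the cheap and the costly signal. It does not apply here, because our auditors behave differently when prices are exchanged. Kong and Schoenebeck [8] elicit signals at several levels of effort and condition on the lower levels, assuming that the signals form a hierarchy.

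The closest works are [22] and the Speakeasy mechanism of Yu and Zhang [21], which penalizes similarity to the requester's samples from a known list of sources. For workers who copy a single source, [21] computes an optimal audit from logarithmically many samples. For general strategies, it shows that truth-telling is an equilibrium when all sources, including the human one, are mutually independent. For correlated sources, it treats lazy strategies under a contraction assumption.

For unknown models, [22] suggests taking the minimum of the scores conditioned on each candidate. Ensembles can defeat this rule. If two models output independent fair bits, workers who report their XOR get the largest possible score conditioned on either one. To our knowledge, no earlier mechanism is information monotone against arbitrary strategies over an arbitrary collection of correlated sources.

Several ingredients come from elsewhere.

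- The contest between imitator and judge is due to Turing [17], and underlies GANs [7] and outcome indistinguishability [4].
- Optimized scoring functions appear in variational peer prediction [15], and a strategic critic appears in [14]. Rahman [13] motivates a monitor with planted deviations.
- Measuring a resource by the distance to what can be produced for free is standard in entanglement theory [18]. Information measured by a bounded observer is known to violate the data processing inequality [20].
- Our stage game is strategically zero-sum [12], and no-regret play approaches the value of a zero-sum game [5]. Lemma 4.2 is a version of the envelope theorem for saddle points [10] that tolerates approximate and correlated play.

## 3 Model

A principal (requester) assigns $m$ i.i.d. questions to agents (workers). We describe how agent $i$ is scored using a peer $j$ who answers the same questions. Reports lie in a countable set $\Sigma$, so they may be labels or text.

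**Signals.** Each question has a hidden state $Q$, which contains the ground truth and everything else that influences people or models. By exerting effort, agent $i$ observes $X_i\sim h_i(\cdot\mid Q)$.

Other information comes from a *market*, which is an arbitrary collection of *sources* with nonnegative prices. A call to a source returns a draw from a distribution determined by the source and by $Q$. A source may be a model with a prompt, a superficial feature of the question, or a hired person. Given $Q$, all calls and all human signals are independent. Since $Q$ is arbitrary, different models may be correlated with each other and with people in any way.

**Strategies.** A strategy $\theta$ is a randomized algorithm that may read $X_i$, may call sources adaptively, and outputs a report $\hat X_i$. An agent runs the same strategy on every question with fresh randomness. We write $\theta(x'\mid x,Q)$ for the distribution of its output on input $x$, and
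$$(\theta h)(x'\mid Q)=\sum_x h(x\mid Q)\,\theta(x'\mid x,Q).$$
We call $u=\theta_ih_i$ and $v=\theta_jh_j$ the *report laws*.

A strategy has *budget* $\kappa$ if it never spends more than $\kappa$ on calls for one question, whatever its input. Its *effort rate* is the probability that it reads $X_i$. Truth-telling is denoted by $\tau$. Following [22], a *lazy-reporting* strategy with effort rate $p$ plays $\tau$ with probability $p$, and otherwise plays a strategy that never reads $X_i$. General strategies can do much more. For example, they can ask an LLM whether a question deserves effort, and then have a second LLM revise the human answer.

**Principal Information.** The principal observes the reports. She does not know the sources, their prices, or any distribution. She can hire two auditors who have access to the market and pay for their own calls.

The *forger* runs a *forgery* $g$, an algorithm that calls sources and outputs a report $G\sim g(\cdot\mid Q)$. Its expected spending is $C(g)<\infty$.

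The *detective* runs a *test* $T$, an algorithm that calls sources and outputs a scoring function $f:\Sigma\times\Sigma\to[0,1]$. The function is either a table or a program whose own calls are paid in advance. The expected spending $D(T)<\infty$ therefore does not depend on the reports to which $f$ is applied. We write $T(x,y,Q)=\mathbb E[f(x,y)\mid Q]$.

### 3.1 Objectives and Problem Statement

Let $S_i(\theta_i,\theta_j)$ be the expected score of agent $i$.

**Definition 3.1.** A mechanism is *$\epsilon$-information monotone* against a class of strategies if the following hold for all $\theta_i,\theta_j$ in the class, where $p$ is the effort rate of $\theta_i$.

- (a) $S_i(\theta_i,\theta_j)\le S_i(\tau,\tau)+\epsilon$ and $S_i(\theta_i,\theta_j)\le S_i(\tau,\theta_j)+\epsilon$.
- (b) $S_i(\theta_i,\theta_j)\le p+\epsilon$.
- (c) If $\theta_i$ is lazy-reporting, then $S_i(\theta_i,\theta_j)\le p\,S_i(\tau,\tau)+\epsilon$.

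The first inequality in (a) is the requirement of [22], and it covers coordinated deviations. The second says that truth-telling nearly maximizes the score whatever the peer does. By (b), an agent who relies entirely on LLMs scores at most $\epsilon$. Part (c) is a quantitative substitute for the strict inequality that [22] requires of lazy-reporting strategies. It gives that inequality whenever $(1-p)S_i(\tau,\tau)>\epsilon$.

The zero score satisfies this definition. **Our goal is to make $\epsilon$ small while keeping $S_i(\tau,\tau)$ large.**

## 4 Our Method

The CA mechanism rewards agreement on the same question and subtracts agreement across different questions. We replace the second question by a forged report, and we let the detective decide what counts as agreement. We call the result the *imitation CA mechanism*. Its parameters are a top stake $\beta>0$, a ratio $L\ge2$, and a number of blocks $K\ge2$ that divides $m$.

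**Collect the reports.** The agents submit all their reports first. The principal then splits the questions into $K$ blocks of equal size. Block $t$ has stake $\beta_t=t\beta/K$.

**Compute the bonus/penalty score.** The questions are shown to the auditors one at a time. Without seeing the reports on the current question, the forger submits $G$ and the detective simultaneously submits $f$. The score on this question is
$$s=f(\hat X_i,\hat X_j)-f(G,\hat X_j).$$
In block $t$, the forger pays $\beta_ts$ and the detective receives $L\beta_ts$. Flat fees can be added to secure participation. The reports and submissions on this question are then revealed. Agent $i$'s final score is the unweighted average of $s$ over all questions.

For report laws $u,v$, a forgery $g$ and a test $T$, the expected value of $s$ is the *advantage*
$$A_{u,v}(g,T)=\mathbb E_Q\sum_{x,y}\big(u(x\mid Q)-g(x\mid Q)\big)\,v(y\mid Q)\,T(x,y,Q).\tag{1}$$
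So in block $t$ the forger's expected loss is $\beta_tA+C(g)$, and the detective's expected gain is $L\beta_tA-D(T)$. Each auditor may choose his algorithm for a question in light of all earlier questions.

**Assumption 4.1 (low regret).** In each block, no fixed forgery would have lowered the forger's expected average loss by more than $\delta\beta$ against the tests that were played. Likewise, no fixed test would have raised the detective's expected average gain by more than $\delta L\beta$ against the forgeries that were played.

The assumption holds with $\delta=0$ if the auditors play an equilibrium of each stage game. In finite markets, auditors who know no distributions can attain $\delta\to0$ by learning (Appendix B). When we compare two strategy profiles, the auditors may behave differently under each, as long as the assumption holds for both.

### 4.1 Theoretical Insights

We first identify what the mechanism measures. Define the *imitation value*
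$$V(u,v)=\inf_g\,\sup_T\Big\{A_{u,v}(g,T)+\frac{C(g)}{\beta}-\frac{D(T)}{L\beta}\Big\}.\tag{2}$$
It is large when every forgery is either expensive or can be exposed cheaply.

**Lemma 4.2.** *Under Assumption 4.1, for any strategies with report laws $u$ and $v$,*
$$|S_i-V(u,v)|\le\eta:=\frac{4+\ln K}{K}+3K\delta .$$

The proof is in Appendix C.1. To see the idea, consider $z$ times the imitation value at stake $z$. By the envelope theorem, its derivative in $z$ is the equilibrium advantage at that stake. Averaging the advantage over stakes from $0$ to $\beta$ thus recovers $V$, including the two cost terms that the principal never sees. Low regret does not pin down the advantage in any single block, so the proof compares adjacent blocks and shows that the errors nearly cancel. For $K$ of order $\delta^{-1/2}$, we have $\eta=O(\sqrt\delta\log(1/\delta))$.

The imitation value extends the score of [22]. Suppose the only source is a free signal $Z$ determined by $Q$. Then $V(h_i,h_j)$ lies between $1/4$ and $1/2$ of their conditional mutual information $I_{\rm TVD}(X_i;X_j\mid Z)$ (Appendix C.3).

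#### 4.1.1 Information Monotonicity in Every Market

**Theorem 4.3.** *Under Assumption 4.1, for every market, all signal distributions $h_i,h_j$ and every $\kappa\ge0$, the imitation CA mechanism is $\epsilon$-information monotone against all strategies with budget $\kappa$, where*
$$\epsilon=\Big(1+\frac4L\Big)\frac{\kappa}{\beta}+2\eta .$$

The proof is in Appendix C.2. Whatever agent $i$ does to her signal, the forger can do to his forgery. Any test that exposes the new forgery would also have exposed the old one, because the detective could have applied the same manipulation himself. Only the cost terms in (2) change, and they change by the price of the manipulation.

The error does not depend on the number of models, their accuracy, their correlations or the size of $\Sigma$, except through the auditors' regret. The mechanism does not need to know $\kappa$.

#### 4.1.2 The Score of Honest Agents

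As in [22], we now take the agents to be homogeneous, so $h_i=h_j=h$. Let $k(x,y)=\langle\phi(x),\phi(y)\rangle\in[0,1]$ be a similarity that can be evaluated for free. For labels, the natural choice is agreement, $k(x,y)=\mathbf 1[x=y]$. For text, $\phi$ can be an embedding. Define
$$d(h,g)^2=\mathbb E_Q\Big\|\sum_x\big(h(x\mid Q)-g(x\mid Q)\big)\phi(x)\Big\|^2,\qquad {\rm TV}(h,g)=\mathbb E_Q\sum_x\big(h(x\mid Q)-g(x\mid Q)\big)_+ .$$
Let $\gamma_c$ be the infimum of $d(h,g)$ over forgeries that always spend less than $c$.

**Theorem 4.4.** *For every similarity $k$ and every $c>0$,*
$$V(h,h)\ge\frac{\gamma_c^2}{4}\min\Big\{1,\frac{c}{2\beta}\Big\}.$$
*Moreover, $V(h,h)=0$ if and only if there are forgeries $g_n$ with $C(g_n)\to0$ and ${\rm TV}(h,g_n)\to0$.*

The proof is in Appendix C.3. The detective draws a second forgery and checks whether a report resembles the peer more than it resembles that forgery. Some exception of this kind is unavoidable. If human answers can be reproduced exactly for free, then Definition 3.1(b) limits the honest score to $\epsilon$.

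Take $c$ to be the price of a human label, and set $\beta=c/2$ and $L=4$. The transfers to the auditors are then $O(c)$ per question, and the two theorems give
$$\epsilon=\frac{4\kappa}{c}+2\eta,\qquad S_i(\tau,\tau)\ge\frac{\gamma_c^2}{4}-\eta .$$
**The cheaper a worker's LLM pipeline is, the less it can earn.**

The gap $\gamma_c$ is positive whenever people agree for reasons that the models do not capture. Suppose the distributions of all sources priced below $c$ depend on $Q$ only through some variable $W$. Then so does every forgery in the definition of $\gamma_c$. Conditional expectation minimizes squared error, so for the agreement similarity
$$\gamma_c^2\ \ge\ \Pr(X_i=X_j)-\mathbb E\sum_x\Pr(X_i=x\mid W)^2 .$$
The right side is the excess agreement that remains after conditioning on the exact response distributions of all these models at once.

#### 4.1.3 Optimality

We say that the agents share a *$c$-hard coin* if $X_i=X_j$ is a fair bit, determined by $Q$, that is independent of everything seen by any algorithm that always spends less than $c$. Such agents agree perfectly on something that no cheaper tool can predict, so any useful mechanism should reward them.

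**Theorem 4.5.** *Let $c/\kappa$ be a positive integer and let $0<\sigma\le1/2$.*

1. *Consider any mechanism whose expected score, in each market, is determined by the report laws. Suppose it is $\epsilon$-information monotone against budget $\kappa$ for all markets and signals, and gives at least $\sigma$ to honest agents who share a $c$-hard coin. Then $\epsilon\ge\sigma\kappa/c$.*
2. *Under Assumption 4.1, the imitation CA mechanism with $\beta=c/\sigma$ gives such agents at least $\sigma-\eta$, and has $\epsilon=(1+4/L)\,\sigma\kappa/c+2\eta$.*

The bounds meet as $L\to\infty$ and $\eta\to0$. Part 1 applies even to a principal who knows the market and calls every source for free. In the worst case, then, knowing and sampling the LLMs gives her no advantage.

The varying stakes cannot be dropped.

**Proposition 4.6.** *Suppose every question is played at the same stake $\beta$. For every $0<\kappa\le\beta/2$, there are a market, signals and auditors with zero regret for which strategies with budget $\kappa$ raise the expected score from $0$ to $1/2$.*

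Both proofs are in Appendix C.4.

## 5 Running the Mechanism Without Auditors

In [21, 22], the principal can query the relevant LLMs herself. In that case she can play both auditors, and Assumption 4.1 is not needed.

Let $\Theta$ be any library of $N\ge2$ strategies that she can run on inputs of her choice. Fix a similarity $k$. A *pipeline* applies a finite sequence of members of $\Theta$ to a fixed default report. When $h_i=h_j=h$, let $\gamma_\Theta$ be the infimum of $d(h,g)$ over mixtures $g$ of pipelines.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$, there is a mechanism with no auditors and no knowledge of any distribution that uses $m=O(\epsilon^{-3}\log N)$ questions and is $\epsilon$-information monotone against all mixtures of $\Theta\cup\{\tau\}$. For homogeneous agents it satisfies $S_i(\tau,\tau)\ge\gamma_\Theta^2/2-\epsilon$.*

The proof is in Appendix C.5. As an example, suppose each agent draws a label $Z_i$ from one of $n$ LLMs and reports a random function of $(X_i,Z_i)$, as in [22]. These strategies are mixtures of $N=n|\Sigma|^{|\Sigma|^2}$ basic ones. Hence $O\big(\epsilon^{-3}(\log n+|\Sigma|^2\log|\Sigma|)\big)$ questions suffice, without Assumptions 4.1, 4.2 or 4.5 of that paper. The principal's work per question is $N^{O(1/\epsilon)}$.

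## 6 Conclusion

Information monotonicity against arbitrary LLM use does not require ground truth, knowledge of the models, or independence between them. It is enough that the models are cheap and available to auditors who learn to use them. The remaining error is proportional to the ratio between the prices of machine and human work, and this is optimal. It would be useful to know how close real auditors come to low regret, and whether the guarantee can be made to survive bribery.

## Broader Impact

The mechanism scores what a worker adds to publicly available tools, and it does not require monitoring her. A low score is not proof of cheating. An honest worker also scores low when models imitate her well, and may score low when her peer is uninformative.

## A Limitations

First, the market must be open. If workers share a source that nobody else can call, that source can stand in for the human signal. The exchange argument of [6] then applies to every detail-free mechanism.

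Second, low regret can be computationally hard to achieve. For example, an efficient forger cannot be expected to reproduce labels generated from a secret key, or text that carries a digital signature. Part (b) of Definition 3.1 needs much less than Assumption 4.1, as the remark in Appendix C.2 shows.

Third, agents use one strategy across i.i.d. questions, commit to their reports before the audit, and do not communicate with the auditors. The comparison between strategies allows the auditors to adapt, just as the detail-free CA mechanism adapts its scoring function to the reports.

Finally, our results are theoretical. We have not measured $\gamma_c$ or $\delta$ on data.

## B Preliminary

**Closure properties.** Let $\mathcal G$ and $\mathcal T$ be the sets of forgeries and tests. They have the following properties.

**(P1)** Both sets are closed under mixtures of finite expected cost, and the cost of a mixture is the average cost. There is a forgery $g_0$ of cost zero, and the test $T\equiv0$ has cost zero.

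**(P2)** Let $\theta,\theta'$ have budget $\kappa$. For $g\in\mathcal G$, we have $\theta g\in\mathcal G$ and $C(\theta g)\le C(g)+\kappa$. For $T\in\mathcal T$, the test
$$\big(T\circ(\theta,\theta')\big)(x,y,Q)=\sum_{x',y'}\theta(x'\mid x,Q)\,\theta'(y'\mid y,Q)\,T(x',y',Q)$$
is in $\mathcal T$ and costs at most $D(T)+4\kappa$.

Indeed, the detective obtains $f$ from $T$ and submits the program $(x,y)\mapsto f(\theta(x),\theta'(y))$. It is evaluated twice, so he prepays four runs. If $\Sigma$ is finite and the strategies' calls do not depend on their input, he can submit a table instead.

**(P3)** For $g\in\mathcal G$, the test
$$T_g(x,y,Q)=\tfrac12\Big(1+k(x,y)-\sum_{x'}g(x'\mid Q)\,k(x,x')\Big)$$
is in $\mathcal T$ and costs at most $C(g)$. The detective implements it by running $g$ once.

**Exponential weights.** For $M$ actions and any sequence of $m$ loss vectors in $[0,1]^M$, the exponential weights algorithm has average loss within $\sqrt{\ln M/(2m)}$ of the best fixed action [2, Theorem 2.2].

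**Attaining low regret.** Suppose $\Sigma$ is finite and there are finitely many sources. Suppose also that each source has finitely many outputs, and is either positively priced or determined by $Q$.

An algorithm of expected cost above $L\beta$ is worse than $g_0$ or the zero test. Any other algorithm can be stopped before its spending exceeds $R$. By Markov's inequality, this changes the advantage by $O(L\beta/R)$. A stopped algorithm is equivalent to a mixture of finitely many deterministic ones, with tests taking values in $\{0,1\}$. Over any finite set of actions, the EXP3 algorithm [1] has vanishing expected average regret and uses only realized payoffs. Letting $m$ and then $R$ grow gives $\delta\to0$ for each fixed $K$.

## C Proofs

### C.1 The Mechanism Computes the Imitation Value

*Proof of Lemma 4.2.* Write $A=A_{u,v}$, and rescale by setting
$$\tilde C=\frac{KC}{\beta},\qquad \tilde D=\frac{KD}{L\beta},\qquad \rho=K\delta .$$
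Let $g_t$ be the mixture of the forgeries used in block $t$, averaged over the questions of the block and over all randomness. Define $T_t$ in the same way. Let $C_t=\tilde C(g_t)$ and $D_t=\tilde D(T_t)$, which are finite by Assumption 4.1. Let $s_t$ be the expected average score in block $t$, so that $KS_i=\sum_{t=1}^Ks_t$. The auditors' choices may be correlated through the history, so $s_t$ need not equal $A(g_t,T_t)$.

The algorithms chosen for a question are independent of its state and reports, and $A$ is affine in each argument. Assumption 4.1 therefore reads
$$t s_t+C_t\le tA(g,T_t)+\tilde C(g)+\rho\qquad\text{for all }g,\tag{3}$$
$$t s_t-D_t\ge tA(g_t,T)-\tilde D(T)-\rho\qquad\text{for all }T.\tag{4}$$
Put $U_t=ts_t+C_t-D_t$.

**The last block.** By (2), $KV=\inf_g\sup_T\{KA(g,T)+\tilde C(g)-\tilde D(T)\}$. Choosing $g=g_K$ and using (4) gives $KV\le U_K+\rho$. Choosing $T=T_K$ and using (3) gives $KV\ge U_K-\rho$. Thus
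$$|U_K-KV|\le\rho.\tag{5}$$

**Bounds on spending.** We have $A(g_0,T_t)-s_t\le1$, because the bonus terms cancel and the penalty terms lie in $[0,1]$. Taking $g=g_0$ in (3) and $T=0$ in (4) therefore gives
$$0\le C_t\le t+\rho,\qquad 0\le D_t\le t+\rho,\qquad -\rho\le U_1\le1+\rho.\tag{6}$$

**Adjacent blocks.** For any blocks $t$ and $t'$, apply (3) in block $t$ with $g=g_{t'}$, and apply (4) in block $t'$ with $T=T_t$. This gives
$$U_t\le tA(g_{t'},T_t)+C_{t'}-D_t+\rho,\qquad U_{t'}\ge t'A(g_{t'},T_t)+C_{t'}-D_t-\rho .$$
Hence $U_{t'}-U_t\ge(t'-t)A(g_{t'},T_t)-2\rho$. Using this for both orderings of the blocks $t$ and $t+1$,
$$A(g_{t+1},T_t)-2\rho\ \le\ U_{t+1}-U_t\ \le\ A(g_t,T_{t+1})+2\rho .$$
Inequalities (3) and (4) in block $t$ also give
$$A(g_{t+1},T_t)\ge s_t-\frac{C_{t+1}-C_t+\rho}{t},\qquad A(g_t,T_{t+1})\le s_t+\frac{D_{t+1}-D_t+\rho}{t}.$$
Combining the last two displays,
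$$-\frac{C_{t+1}-C_t}{t}-3\rho\ \le\ U_{t+1}-U_t-s_t\ \le\ \frac{D_{t+1}-D_t}{t}+3\rho.\tag{7}$$

**Summation.** For any sequence with $0\le E_t\le t+\rho$, summation by parts gives
$$\sum_{t=1}^{K-1}\frac{E_{t+1}-E_t}{t}=-E_1+\sum_{t=2}^{K-1}\frac{E_t}{t(t-1)}+\frac{E_K}{K-1}\le\sum_{t=1}^{K-1}\frac1t+1+\rho\le2+\ln K+\rho .$$
By (6), this applies to both $C_t$ and $D_t$. Summing (7) over $t<K$ yields
$$\Big|U_K-U_1-\sum_{t<K}s_t\Big|\le2+\ln K+(3K-2)\rho .$$
Also $|U_1-s_K|\le2+\rho$ by (6). Therefore $|U_K-KS_i|\le4+\ln K+(3K-1)\rho$. Together with (5), this gives $|KS_i-KV|\le4+\ln K+3K\rho$. Dividing by $K$ proves the lemma. ∎

### C.2 Information Monotonicity

Let $\Phi_{u,v}(g,T)$ denote the expression in braces in (2), and let $\epsilon_0=(1+4/L)\kappa/\beta$. The next lemma uses only (P1) and (P2).

**Lemma C.1.** *Let $u,v$ be any report laws, and let $\theta,\theta'$ have budget $\kappa$. Let $p$ be the effort rate of $\theta$.*

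1. $V(\theta u,\theta'v)\le V(u,v)+\epsilon_0$.
2. *$0\le V(u,v)\le{\rm TV}(u,g)+C(g)/\beta$ for every forgery $g$.*
3. $V(\theta u,v)\le p+\kappa/\beta$.
4. *If $\theta$ is lazy-reporting, then $V(\theta u,v)\le pV(u,v)+(1-p)\kappa/\beta$.*

*Proof.* (1) For any $g$ and $T$, exchanging the order of summation in (1) gives
$$A_{\theta u,\theta'v}(\theta g,T)=A_{u,v}\big(g,\,T\circ(\theta,\theta')\big).$$
By (P2), $C(\theta g)\le C(g)+\kappa$ and $-D(T)\le-D(T\circ(\theta,\theta'))+4\kappa$. Hence
$$\Phi_{\theta u,\theta'v}(\theta g,T)\le\Phi_{u,v}\big(g,T\circ(\theta,\theta')\big)+\epsilon_0\le\sup_{T'}\Phi_{u,v}(g,T')+\epsilon_0 .$$
Take the supremum over $T$ and then the infimum over $g$.

(2) The zero test gives the lower bound. Tests take values in $[0,1]$, so $A_{u,v}(g,T)\le{\rm TV}(u,g)$. Since $D(T)\ge0$, the upper bound follows.

(3) Run $\theta$ on an input drawn from $u$ and on an input drawn from $g_0$, with the same coins and the same responses to its calls. The two runs agree until the input is read, which happens with probability $p$. So ${\rm TV}(\theta u,\theta g_0)\le p$. Since $C(\theta g_0)\le\kappa$, part 2 applies.

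(4) The case $p=1$ is trivial. Otherwise write $\theta=p\tau+(1-p)\mu$, where $\mu$ has budget $\kappa$ and never reads its input. Then $\theta u=pu+(1-p)\mu g_0$. Given $g$, let $g'=pg+(1-p)\mu g_0$. We have
$$A_{\theta u,v}(g',T)=pA_{u,v}(g,T),\qquad C(g')\le pC(g)+(1-p)\kappa,\qquad -D(T)\le-pD(T).$$
Thus $\Phi_{\theta u,v}(g',T)\le p\,\Phi_{u,v}(g,T)+(1-p)\kappa/\beta$. Take the supremum over $T$ and then the infimum over $g$. ∎

*Proof of Theorem 4.3.* Let $u=\theta_ih_i$ and $v=\theta_jh_j$. Apply part 1 of Lemma C.1 to the pair $(\theta_i,\theta_j)$ and to the pair $(\theta_i,\tau)$. This gives
$$V(u,v)\le V(h_i,h_j)+\epsilon_0,\qquad V(u,v)\le V(h_i,v)+\epsilon_0 .$$
Part 3 gives $V(u,v)\le p+\epsilon_0$. If $\theta_i$ is lazy-reporting, parts 4 and 1 give
$$V(u,v)\le pV(h_i,v)+(1-p)\epsilon_0\le pV(h_i,h_j)+\epsilon_0 .$$
So $V$ satisfies Definition 3.1 with error $\epsilon_0$. By Lemma 4.2, replacing $V$ by $S_i$ adds at most $2\eta$ to each inequality. ∎

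**Remark.** Suppose only that (3) holds for the single forgery $g=\theta_ig_0$, which copies the agent's own pipeline. The proof of part 3 shows that $A(g,T_t)\le p$, so $s_t\le p+(K/t)(\kappa/\beta+\delta)$. Averaging over blocks gives
$$S_i\le p+(1+\ln K)(\kappa/\beta+\delta),$$
whichever tests the detective plays.

### C.3 The Score of Honest Agents

*Proof of Theorem 4.4.* Fix a forgery $g$ and consider the test $T_g$ from (P3). Its constant term contributes nothing to (1). Omitting $Q$ from the notation,
$$A_{h,h}(g,T_g)=\tfrac12\,\mathbb E\sum_{x,y}\big(h(x)-g(x)\big)\big(h(y)-g(y)\big)k(x,y)=\tfrac12\,d(h,g)^2 .$$
Since $D(T_g)\le C(g)$ and $L\ge2$,
$$V(h,h)\ge\inf_g\Big\{\frac{d(h,g)^2}{2}+\frac{C(g)}{2\beta}\Big\}.\tag{8}$$

Let $g'$ run $g$, but stop and output a default report just before any call that would bring its spending to $c$ or more. By Markov's inequality, it stops with probability at most $C(g)/c$. Since $k$ takes values in $[0,1]$, we have $\|\phi(x)-\phi(y)\|^2\le2$ for all $x,y$. Jensen's inequality then gives $d(g,g')^2\le2C(g)/c$. Hence
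$$\gamma_c^2\le d(h,g')^2\le2d(h,g)^2+\frac{4C(g)}{c}.$$
This says that $d(h,g)^2/2+C(g)/c\ge\gamma_c^2/4$. Substituting into (8) proves the first claim.

If forgeries $g_n$ as in the second claim exist, then $V(h,h)=0$ by Lemma C.1(2). Conversely, suppose $V(h,h)=0$, and apply (8) with the agreement similarity. It gives forgeries $g_n$ with $C(g_n)\to0$ and $\mathbb E\sum_x(h(x)-g_n(x))^2\to0$. For each $x$, the quantity $\mathbb E(h(x)-g_n(x))_+$ then tends to zero and is at most $\mathbb E\,h(x)$. These bounds sum to one, so ${\rm TV}(h,g_n)\to0$ by dominated convergence. ∎

**Comparison with conditioned CA.** Suppose the only source is a free discrete signal $Z$ determined by $Q$. Let $P$ be the law of $(X_i,X_j,Z)$, and let $P_g(x,y,z)=g(x\mid z)P(y,z)$. Tests are arbitrary $[0,1]$-valued functions of $(x,y,z)$. Hence $V(h_i,h_j)=\inf_g\|P-P_g\|$, where the norm is total variation distance.

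For $g^*(x\mid z)=P(x\mid z)$, the definition in [22] says that $I_{\rm TVD}(X_i;X_j\mid Z)=2\|P-P_{g^*}\|$. For any $g$, marginalizing out $y$ gives $\|P_g-P_{g^*}\|\le\|P_g-P\|$. By the triangle inequality, $\|P-P_{g^*}\|\le2\|P-P_g\|$. Therefore $I_{\rm TVD}/4\le V(h_i,h_j)\le I_{\rm TVD}/2$.

### C.4 Optimality

We begin with a bound on forging a $c$-hard coin $Y$ that both agents report. Let $T_=$ be the free test $\mathbf 1[x=y]$. Stop a forgery $g$ just before its spending would reach $c$. The stopped run is independent of $Y$, and it finishes without being stopped with probability at least $1-C(g)/c$. So $A(g,T_=)=\Pr(G\ne Y)\ge\frac12(1-C(g)/c)_+$. Minimizing over the value of $C(g)\ge0$ gives
$$A(g,T_=)+\frac{C(g)}{\beta}\ge\min\Big\{\frac12,\frac c\beta\Big\}\qquad\text{for every }g.\tag{9}$$

We also use the following market. The state consists of $r$ independent fair bits $B_1,\dots,B_r$, and source $a$ reveals $B_a$ at price $\kappa$. Let $h^n$ be the report law that outputs $B_1\oplus\dots\oplus B_n$. It is an $n\kappa$-hard coin, because an algorithm that spends less than $n\kappa$ leaves one of these $n$ bits unread. For $n<r$, the strategy $x\mapsto x\oplus B_{n+1}$ has budget $\kappa$ and turns $h^n$ into $h^{n+1}$.

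*Proof of Theorem 4.5.* For part 1, take $r=c/\kappa$, and let $\sigma_n$ be the expected score when both report laws are $h^n$. Reporting $B_1$ has budget $\kappa$ and effort rate zero, so $\sigma_1\le\epsilon$ by Definition 3.1(b). Applying Definition 3.1(a) to agents whose human signal is $h^n$ gives $\sigma_{n+1}\le\sigma_n+\epsilon$. Thus $\sigma_r\le r\epsilon$. Since $h^r$ is a $c$-hard coin, $\sigma_r\ge\sigma$. Hence $\epsilon\ge\sigma\kappa/c$.

For part 2, inequality (9) with $\beta=c/\sigma$ gives $V\ge\sigma$. Now apply Lemma 4.2 and Theorem 4.3. ∎

*Proof of Proposition 4.6.* Let $n=\lfloor\beta/(2\kappa)\rfloor\ge1$ and $r=n+1$, and let the human signal be $h^n$. The detective always plays $T_=$.

When the agents are honest, the forger buys the first $n$ bits and reports their parity. The score is $0$. Every test has advantage zero, so the detective has no regret. The forger's loss is $n\kappa\le\beta/2$, which is optimal by (9) with $c=n\kappa$.

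When both agents add $B_{n+1}$ to their signals, the forger reports a fresh fair bit. The expected score is $1/2$. No test has advantage above the total variation distance $1/2$, so the detective has no regret. The forger's loss is $\beta/2<(n+1)\kappa$, which is optimal by (9) with $c=(n+1)\kappa$. ∎

### C.5 The Mechanism Without Auditors

*Proof of Theorem 5.1.* The principal charges herself artificial prices.

**The game.** For a finite sequence $w$ of members of $\Theta$, let $|w|$ be its length. We identify $w$ with the composition of its members, and the empty sequence with $\tau$. Let $g_0$ output the default report.

The *pure forgeries* are the pipelines $wg_0$, with cost $|w|$. The *pure tests* are the zero test, with cost zero, and the tests $T_{wg_0}\circ(w',w'')$, with cost $|w|+|w'|+|w''|$. Let $\mathcal G$ and $\mathcal T$ consist of their mixtures with finite expected cost.

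Property (P1) holds by construction. Property (P2) holds with $\kappa=1$ for all mixtures of $\Theta\cup\{\tau\}$, since composition lengthens each affected sequence by at most one. Property (P3) holds because $T_g$ is affine in $g$.

Define $\Phi$ and $V$ for these classes with $L=4$ and $\beta=4/\epsilon$. Then $\epsilon_0=\epsilon/2$. As in the proof of Theorem 4.3, $V$ satisfies Definition 3.1 with error $\epsilon/2$. By (8), $V(h,h)\ge\gamma_\Theta^2/2$. It remains to produce a score whose expectation is within $\epsilon/4$ of $V(u,v)$ for all $u,v$.

**Reduction to finitely many actions.** Changing the forgery changes $A$ by at most $1$. So a pure forgery of cost above $\beta$ gives a larger $\Phi$ than $g_0$ against every test. Also $A\le1$, so a pure test of cost above $L\beta$ gives a smaller $\Phi$ than the zero test against every forgery. Discard these forgeries and tests. Each side keeps at most $M=N^{O(1/\epsilon)}$ actions.

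**The score.** On question $\ell$, the principal runs all remaining forgeries and tests. She forms the matrix $F_\ell$ whose $(g,T)$ entry is the realized value of
$$s+\frac{C(g)}{\beta}-\frac{D(T)}{L\beta}.$$
Its entries lie in $[-2,2]$ and have means $\Phi(g,T)$. The matrices are independent across questions.

She maintains distributions $\pi_\ell$ over forgeries and $\pi'_\ell$ over tests by exponential weights. The first uses the losses $F_\ell\pi'_\ell$, and the second uses the gains $F_\ell^\top\pi_\ell$. Both $\pi_\ell$ and $\pi'_\ell$ depend only on earlier questions. She outputs $\frac1m\sum_\ell\pi_\ell^\top F_\ell\pi'_\ell$.

Each side has average regret at most $4\sqrt{\ln M/(2m)}$. This is at most $\epsilon/4$ once $m\ge128\,\epsilon^{-2}\ln M$, which is $O(\epsilon^{-3}\log N)$. Let $\bar g$ and $\bar T$ be the expected averages of $\pi_\ell$ and $\pi'_\ell$. Taking expectations in the two regret bounds gives
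$$\Phi(\bar g,T)-\frac\epsilon4\ \le\ S_i\ \le\ \Phi(g,\bar T)+\frac\epsilon4$$
for all remaining pure $g$ and $T$. The discarded actions are dominated and $\Phi$ is affine in each argument, so this holds for all $g\in\mathcal G$ and $T\in\mathcal T$. Finally,
$$\inf_g\Phi(g,\bar T)\le V\le\sup_T\Phi(\bar g,T),$$
and therefore $|S_i-V|\le\epsilon/4$. ∎
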